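\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Context-Dependent Preferences with Unknown Utility Types:\\ How Many Contexts Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CMM} use kinks in joint choice probabilities to identify the distribution of stable risk preferences when some decision makers change utility functions across two contexts. Their analyst knows the utility families, each family has one parameter, and context dependence follows a smooth copula. We remove all three requirements by letting the offered lotteries vary. If reservation prices are analytic in the attributes of the lotteries, one binary choice in each of $J$ contexts identifies the entire distribution of stable preferences whenever its Hausdorff dimension is below $J$, however the other decision makers switch. This condition can be verified from the choice probabilities, and the result fails at dimension $J$. With a rich set of lotteries, two contexts suffice even for the infinite-dimensional class of analytic rank-dependent preferences. The utility types remain identified when prices are endogenous and attention depends on both prices and preferences.
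\end{abstract}

\section{Introduction}

\citet{BM} identify a mixture of expected utility and dual theory decision makers from deductible choices in two lines of insurance, assuming that each person applies one utility function to both lines. (See \citet{BMT} for the case of a single utility family, and \citet{BPT} and \citet{EFPC} for evidence on the stability of risk preferences.) \citet{CMM} add decision makers who switch utility functions across contexts, and show that the stable decision makers can still be separated from the rest.

Their argument rests on a kink. For a stable decision maker, one parameter determines the prices at which she is indifferent in both contexts, so these price pairs lie on a curve. The indifference prices of those who switch are spread over the plane. The derivative of the joint choice probability therefore jumps across the curve, and the jump measures the density of stable decision makers.

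Both papers require the analyst to write down the utility families in advance. Yet which families describe actual people is one of the main things this literature hopes to learn. The requirement also affects the meaning of the answer: a person with stable preferences outside the chosen families may be counted as context-dependent. We therefore ask whether a few choices per person can reveal which preferences exist, how common they are, and how many people hold them across contexts, when no family is specified.

The answer depends on one number, the dimension $d$ of the set of stable preferences. Suppose that the lotteries on offer vary over a small open set and that reservation prices are analytic in their attributes. Theorem \ref{thm:main} shows that $J>d$ contexts identify the distribution of stable preferences. The number of types, their functional forms and $d$ itself are unknown, and context dependence is unrestricted. Moreover, the dimension condition is imposed only on the true population: the data rule out every competing distribution of stable preferences, including infinite-dimensional ones. Theorem \ref{thm:sharp} shows that the conclusion fails at $J=d$. This is a worst case, and Theorem \ref{thm:rich} shows that rich lotteries can substitute for contexts. Theorems \ref{thm:types} and \ref{thm:attention} allow attention to depend on prices and preferences together. The utility types are then identified even without exogenous prices, and one extra context recovers their distribution under further restrictions.

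For intuition, take any candidate family of dimension $d<J$. Its members' indifference prices trace out a thin subset of the $J$-dimensional price space. A decision maker who does not use one member of the family throughout may land on this set by coincidence. We show that the coincidence fails for almost every choice of lotteries, whichever utility functions she uses. The mass that the data place on the set is thus the share of people who do use the family. The total share of stable people is identified separately, so the analyst can also tell when she has found all of them.

Earlier results on random risk preferences establish identification within a specified class; see \citet{GP} and \citet{Lin20,Lin26}. \citet{Lin20} shows that one choice per person cannot distinguish random expected utility from random non-expected utility, and that three binary choices identify random weighted utility over three prizes. Results that leave the types unspecified typically assume a monotone scalar unobservable \citep{Matzkin}, finitely many types \citep{AMR,FG,VS,KMMP}, or injective operators and measurements that are independent given a common latent type \citep{HS}. Theorem \ref{thm:main} uses none of these conditions. Separating types by analyticity follows \citet{FG}. Our main lemma is related to the counting of experiments for a known analytic model in \citet{Sontag}, and its covering argument is in the spirit of the embedding theorem of \citet{BGS}.

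Section \ref{sec:full} develops the results under full consideration. Section \ref{sec:limited} adds limited consideration and endogenous prices, and Section \ref{sec:conclusion} discusses what remains open.

\section{Unknown Utility Types under Full Consideration}\label{sec:full}

We keep the binary choice setting of \citet{CMM}, but describe preferences by reservation prices, since there is no longer a known risk parameter.

\subsection{Model and Identification Idea}

There are $J\ge2$ contexts. In each one, the decision maker either keeps a basic contract or buys an upgrade. An \emph{offer} $L$ lists the non-price attributes of the contracts, such as the claim probability $p$ and the deductibles $z>z'$. Offers range over a compact box $\cL\subset\R^q$ with nonempty interior, which can be arbitrarily small. Let $\lambda$ be the uniform distribution on $\cL$.

A preference is summarized by a function $v:\cL\to\R$, with the upgrade bought at price $x$ if and only if $x<v(L)$. Let $\cV$ be the set of functions that extend real-analytically to a neighborhood of $\cL$, equipped with the uniform metric. This space is $\sigma$-compact, so finite Borel measures on it are inner regular. The constant absolute risk aversion and dual theory types of \citet{BM} correspond to
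\[
v_\nu(L)=\frac1\nu\log\frac{1-p+pe^{\nu z}}{1-p+pe^{\nu z'}}
\qquad\text{and}\qquad
v_\omega(L)=\Omega_\omega(p)(z-z').
\]
Both belong to $\cV$ if $0<p<1$ on $\cL$ and the distortion $\Omega_\omega$ is analytic. By the implicit function theorem, so do the reservation prices of any rank-dependent preference with analytic utility and distortion and positive marginal utility.

Each decision maker has a \emph{profile} $\bV=(V^1,\dots,V^J)$, where $V^j$ is the function she uses in context $j$.

\begin{Assumption}\label{as:analytic}
The profile $\bV$ takes values in $\cV^J$ and is independent of offers and prices. Its distribution $\rho$ is otherwise unrestricted. \qed
\end{Assumption}

For all offers $\bL=(L_1,\dots,L_J)\in\cL^J$ and prices $\bx\in\R^J$, the analyst knows the joint distribution of the $J$ choices. In particular, she knows
\[
D_\bL(\bx)=\PP\big[\text{every upgrade is bought}\,\big|\,\bL,\bx\big].
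\]
This is the joint survival function of $\bV(\bL)=(V^1(L_1),\dots,V^J(L_J))$. It therefore determines the law of that vector,
\begin{equation}\label{eq:Pi}
\Pi_\bL=(-1)^J\partial_{x_1}\cdots\partial_{x_J}D_\bL,
\end{equation}
where derivatives are taken in the sense of distributions.

A decision maker is \emph{stable} if $V^1=\dots=V^J$. Our parameters of interest are the measure and share
\[
\mu(B)=\PP\big[V^1=\dots=V^J\in B\big],\qquad \alpha=\mu(\cV).
\]
A parameter is \emph{identified} if it has the same value in every specification that satisfies the maintained Assumptions and generates the same choice probabilities. Any additional condition in a theorem is imposed on the true population only.

We write $\dim B$ for Hausdorff dimension. Thus, if $s>\dim B$ and $\varepsilon>0$, then $B$ can be covered by countably many sets whose diameters $r_l$ satisfy $\sum_l r_l^s<\varepsilon$. Define
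\[
\dim\mu=\inf\{\dim B:\ B\text{ Borel},\ \mu(\cV\setminus B)=0\}.
\]
If the stable preferences belong to countably many families, each locally Lipschitz in at most $d$ parameters, then $\dim\mu\le d$. The two families above give $\dim\mu\le1$.

For a set $B\subset\cV^J$ of profiles, define its \emph{indifference locus}
\[
\Gamma_\bL(B)=\{\bv(\bL):\bv\in B\}\subset\R^J.
\]
We regard subsets of $\cV$ as sets of profiles through $v\mapsto(v,\dots,v)$. When $J=2$ and $B=\{v_\nu\}$, the locus is the curve on which \citet{CMM} find a kink, and the jump in the derivative is the density of $\Pi_\bL$ along that curve. At fixed offers, their smooth copula is needed to keep other decision makers off the curve, and their known family is needed to translate points of the curve into preferences. Variation in $\bL$ will perform both tasks.

\subsection{Identification with More Contexts than Dimensions}

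Call a set of profiles \emph{linked} if any two distinct members differ in every context. Every set of stable profiles is linked. So is a family with systematic context effects, such as $\{(v_\nu,v_{2\nu})\}$. We give $\cV^J$ the maximum metric.

\begin{lem}\label{lem:key}
Let $B\subset\cV^J$ be linked with $\dim B<J$, and fix $\bV\in\cV^J\setminus B$. Then $\bV(\bL)\notin\Gamma_\bL(B)$ for $\lambda^J$-almost every $\bL$.
\end{lem}

\begin{proof}
Two distinct elements of $\cV$ agree only on a $\lambda$-null set. Hence each single $\bv\in B$ satisfies $\bv(\bL)=\bV(\bL)$ only on a null set of $\bL$. Since $B$ is linked, at most $J$ of its members share a coordinate with $\bV$. We discard them and assume that $v^j\ne V^j$ for all $\bv\in B$ and all $j$. We also ignore offers on the boundary of $\cL$. Fix $s$ with $\dim B<s<J$.

\emph{Step 1: reduction to simple zeros.} Suppose that $\bv\in B$ and $\bv(\bL)=\bV(\bL)$. The nonzero analytic function $v^j-V^j$ vanishes at $L_j$ to finite order. Write a lowest-order derivative that does not vanish there as $\partial_{i_j}\partial^{\gamma_j}$, with $i_j$ a coordinate and $\gamma_j$ a multi-index. Then
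\begin{equation}\label{eq:zero}
\partial^{\gamma_j}(v^j-V^j)(L_j)=0,\qquad j=1,\dots,J.
\end{equation}
Let $k=\max_j|\gamma_j|$, and choose an integer $N>k$ such that $\beta=1-k/N$ satisfies $J\beta\ge s$. There are boxes $K_j\subset\cL$ with rational corners and $L_j\in K_j$, and an integer $n$, such that for every $j$,
\begin{equation}\label{eq:bounds}
\big|\partial_{i_j}\partial^{\gamma_j}(v^j-V^j)\big|\ge\frac1n\ \text{ on }K_j,
\qquad \|v^j\|_{C^N(\cL)}\le n.
\end{equation}
There are only countably many labels $((\gamma_j,i_j,K_j)_j,N,n)$. Fix one, and let $B_0$ be the set of $\bv\in B$ satisfying \eqref{eq:bounds}. It suffices to show that the set $Z$ of $\bL\in\prod_jK_j$ satisfying \eqref{eq:zero} for some $\bv\in B_0$ is null.

\emph{Step 2: covering.} Given $\varepsilon\in(0,1)$, cover $B_0$ by nonempty subsets $B_l$, $l\ge1$, with diameters $r_l$ such that $\sum_lr_l^s<\varepsilon$. Pick $\bv_l\in B_l$. We use the interpolation inequality
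\[
\|f\|_{C^k(\cL)}\le C\,\|f\|_\infty^{1-k/N}\,\|f\|_{C^N(\cL)}^{k/N},\qquad f\in C^N(\cL),
\]
where $C$ depends only on $k$, $N$ and the box \citep{Nirenberg}. Together with \eqref{eq:bounds}, it gives $\|\partial^{\gamma_j}(v^j-v_l^j)\|_\infty\le C_1r_l^\beta$ for all $\bv\in B_l$. Here and below, constants depend only on the label and on $\cL$. Consequently,
\[
Z\subset\bigcup_l\prod_{j=1}^J\Big\{L\in K_j:\ \big|\partial^{\gamma_j}(v_l^j-V^j)(L)\big|\le C_1r_l^\beta\Big\}.
\]
By \eqref{eq:bounds}, every line parallel to axis $i_j$ meets the $j$th factor in a set of length at most $2nC_1r_l^\beta$. Each factor therefore has $\lambda$-measure at most $C_2r_l^\beta$. The outer measure of $Z$ is at most $C_2^J\sum_lr_l^{J\beta}\le C_2^J\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

Now let $B$ be compact and linked, with $\dim B<J$. The set $\{(\bL,\bx):\bx\in\Gamma_\bL(B)\}$ is compact, and for every $\bL$,
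\[
\Pi_\bL\big(\Gamma_\bL(B)\big)=\rho(B)+\PP\big[\bV\notin B,\ \bV(\bL)\in\Gamma_\bL(B)\big].
\]
By Lemma \ref{lem:key} and Fubini's theorem, the last term is zero for almost every $\bL$. This yields our counterpart of the kink formula:
\begin{equation}\label{eq:formula}
\rho(B)=\min_{\bL\in\cL^J}\Pi_\bL\big(\Gamma_\bL(B)\big).
\end{equation}
The right side is observable for every candidate $B$. By inner regularity, $\rho(B)$ is identified for every linked Borel set of dimension below $J$.

It remains to check that no stable decision makers have been missed. Present the same offer $L$ in every context. For a fixed profile and almost every $L$, we have $V^j(L)=V^k(L)$ exactly when $V^j=V^k$. Integrating over $L$ therefore recovers the probability of every pattern of equalities among $V^1,\dots,V^J$. In particular, with $\Delta=\{\bx:x_1=\dots=x_J\}$,
\begin{equation}\label{eq:alpha}
\alpha=\int\Pi_{(L,\dots,L)}(\Delta)\,\lambda(dL).
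\end{equation}

Suppose that $\mu$ is carried by a Borel set $M$ with $\dim M<J$, and let $\mu'$ come from any population with the same choice probabilities. By \eqref{eq:formula}, $\mu'$ and $\mu$ agree on the Borel subsets of $M$. By \eqref{eq:alpha}, they have the same total mass. Thus $\mu'$ has no mass outside $M$, and $\mu'=\mu$. We have proved our main result.

\begin{thm}\label{thm:main}
Let Assumption \ref{as:analytic} hold.
\begin{itemize}
\item[(i)] The distribution of the partition of contexts into groups that share a preference is identified. In particular, $\alpha$ is identified.
\item[(ii)] $\rho(B)$ is identified for every linked Borel set $B$ with $\dim B<J$.
\item[(iii)] If $\dim\mu<J$, then $\mu$ is identified. Consequently, the choice probabilities also determine whether $\dim\mu<J$. \qed
\end{itemize}
\end{thm}

Two contexts thus recover any countable collection of unknown one-parameter types, with their shares and distributions. Three contexts do the same for two-parameter types, such as those combining risk aversion with probability distortion. If contexts are grouped into domains with more than $d$ contexts each, Lemma \ref{lem:key} can also be applied domain by domain. For compact sets $B_1,B_2,\ldots\subset\cV$ of dimension at most $d$, this identifies the probability of using one member of $B_1$ throughout the first domain, one member of $B_2$ throughout the second, and so on.

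\subsection{The Number of Contexts Cannot Be Reduced}

We now construct observationally equivalent populations of dimension $J$ in which everyone is stable. Let $\ell$ be the first coordinate of $L$, rescaled to $[0,1]$, and put
\[
v(L)=\theta_0+\theta_1\ell+\dots+\theta_J\ell^J,
\]
with independent coefficients. Let $\theta_0,\dots,\theta_{J-1}$ have density $\phi(z)=(1-\cos z)/(\pi z^2)$, whose characteristic function is $\widehat\phi(t)=(1-|t|)_+$. Let $\psi$ be the characteristic function of $\theta_J$. The characteristic function of $\Pi_\bL$ at $(t_1,\dots,t_J)$ is
\begin{equation}\label{eq:cf}
\psi(\tau_J)\prod_{k<J}\widehat\phi(\tau_k),\qquad\text{where }\tau_k=\sum_{j=1}^Jt_j\ell_j^k.
\end{equation}
Write $\prod_j(z-\ell_j)=z^J-\sum_{k<J}c_kz^k$, so that $\sum_k|c_k|\le2^J-1$. Each $\ell_j$ is a root of this polynomial, and hence $\tau_J=\sum_{k<J}c_k\tau_k$. The product in \eqref{eq:cf} vanishes unless $|\tau_k|<1$ for all $k<J$. The choice probabilities therefore depend on $\psi(t)$ only for $|t|\le2^J-1$.

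Distinct laws can have the same characteristic function on an interval, and we use a classical construction \citep[Chapter XV]{Feller}. Let $h=2\pi/2^J$. For $b\in[0,h)$, let $\theta_J$ take the value $b+nh$ with weight $h\phi(b+nh)$, $n\in\mathbb Z$. Poisson summation gives
\[
\psi(t)=\sum_{n\in\mathbb Z}\widehat\phi(t-2^Jn)\,e^{i2^Jnb}.
\]
For $|t|\le2^J-1$, only $n=0$ contributes. Thus the weights sum to one, and \eqref{eq:cf} does not depend on $b$. Each of these populations is carried by countably many $J$-dimensional affine families and has a density on each, so its dimension is $J$. Different values of $b$ give disjoint supports.

\begin{thm}\label{thm:sharp}
For every $J$ and every $\cL$, there is a continuum of populations satisfying Assumption \ref{as:analytic}, each with $\alpha=1$ and $\dim\mu=J$, that have pairwise disjoint supports and identical choice probabilities. \qed
\end{thm}

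The example has countably many types and unbounded coefficients. Composing $v$ with a fixed rescaled logistic function confines the reservation prices to any given interval. The construction also works for $J=1$, which explains the scope of Theorem \ref{thm:main}: the preferences of people who draw a new utility function independently in every context are not identified in general.

Analyticity cannot be replaced by infinite differentiability. Take nonzero smooth functions $g_0,\dots,g_J$ with disjoint supports, and let $v=\sum_k\xi_kg_k$. Draw $\xi$ uniformly from the vectors in $\{0,1\}^{J+1}$ with even sum, or from those with odd sum. Any $J$ coordinates of $\xi$ are independent fair coins in both cases, so $J$ contexts cannot distinguish these two finite populations.

\subsection{Two Contexts with Rich Lotteries}

In Theorem \ref{thm:sharp}, preferences respond to a single attribute of the offer. If they respond to many attributes and the analyst can compare nearby lotteries, one context can measure infinitely many features of a preference. We show this for $J=2$.

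Represent lotteries by continuous nondecreasing quantile functions $Q$ on $[0,1]$, with the uniform norm. Represent a preference by a continuous certainty equivalent $U$, so that $U(c)=c$ for constants. Let $\mathcal U$ be the set of such $U$ for which
\[
(c,\gamma)\mapsto U\Big(c+\sum_{k=1}^n\gamma_kQ_k\Big)
\]
extends analytically to a neighborhood of $\R\times[0,1]^n$ and has a positive derivative in $c$, for every finite collection of lotteries. We give $\mathcal U$ the $\sigma$-field generated by evaluations.

\begin{Assumption}\label{as:rich}
The profile $(U^1,U^2)$ takes values in $\mathcal U^2$ and is independent of the lotteries offered. The probability $\PP[U^1(Q')>U^1(Q),\,U^2(R')>U^2(R)]$ is known for all lotteries $Q,Q',R,R'$. \qed
\end{Assumption}

As before, $\mu(B)=\PP[U^1=U^2\in B]$. Fix a lottery $Q_0$ and a dense sequence of lotteries $Q_1,Q_2,\ldots$. Define the marginal rates of substitution $y(U)\in\R^{\mathbb N}$ by
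\[
y_k(U)=\frac{\partial_\gamma U(Q_0+\gamma Q_k)|_{\gamma=0}}{\partial_cU(Q_0+c)|_{c=0}}.
\]
They play the role of the local utility function of \citet{Machina}. Let $Y^j=y(U^j)$. Call a population \emph{locally separated} if, for some $Q_0$, there is a measurable map $\Psi:\R^{\mathbb N}\to\mathcal U$ such that $U^j=\Psi(Y^j)$ almost surely for $j=1,2$.

Every population of analytic rank-dependent preferences is locally separated. Such a preference has the form
\[
U(Q)=u^{-1}\Big(\int_0^1u(Q(p))\,dw(p)\Big).
\]
Here $u$ is analytic on $\R$, with $u'>0$, $u(0)=0$ and $u'(0)=1$, and $w$ is a continuous distribution function on $[0,1]$ that is analytic with $w'>0$ on $(0,1)$. Take $Q_0(p)=\max\{p,1/2\}$. The span of the $Q_k$ is dense in $C[0,1]$, so $y(U)$ determines the probability density proportional to $u'(Q_0(p))w'(p)$. On $(0,1/2)$ this gives $w'$ up to scale, and hence all of $w$. On $(1/2,1)$ it then gives $u'$ up to scale, and hence all of $u$. Thus $y$ is an injective Borel map on a Borel set of pairs $(u,w)$. By the Lusin--Souslin theorem its image and inverse are Borel, and extending the inverse by a constant gives $\Psi$.

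To prove identification, we first apply the Cram\'er--Wold argument familiar from random expected utility \citep[see][]{Lin26}. For a finitely supported sequence $\xi=\xi^+-\xi^-$ and $t\in\R$,
\[
U\Big(Q_0+\varepsilon\sum_k\xi_k^+Q_k-\varepsilon t\Big)-U\Big(Q_0+\varepsilon\sum_k\xi_k^-Q_k\Big)
=\varepsilon\,c_U\big(\xi\cdot y(U)-t\big)+o(\varepsilon),
\]
where $c_U>0$. As $\varepsilon\downarrow0$, the choice between these lotteries converges to $\ind\{\xi\cdot y(U)>t\}$ unless there is a tie. Ties have positive probability for only countably many $t$. In the other context we may pose a second such problem, or compare a lottery $Q$ with a sure amount. Dominated convergence and the Cram\'er--Wold theorem then identify the laws of
\begin{equation}\label{eq:laws}
(Y^1,Y^2),\qquad \big(Y^1,U^2(Q)\big),\qquad \big(U^1(Q),Y^2\big)
\end{equation}
for every $Q$. This step uses only Assumption \ref{as:rich}.

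Next, fix $Q_0$ and $\Psi$ from the true population. In any population, define
\[
E=\{Y^1=Y^2\},\qquad E_2=\big\{U^2=\Psi(Y^1),\ y(\Psi(Y^1))=Y^1\big\},
\]
and define $E_1$ by exchanging the contexts. Both $E_1$ and $E_2$ are contained in $E$. Two distinct elements of $\mathcal U$ differ at some $Q_k$. For every $n\ge k$, they therefore differ at $Q_\gamma=\sum_{i=1}^n\gamma_iQ_i$ for almost every $\gamma\in[0,1]^n$. It follows that
\[
\PP[E_2]=\lim_{n\to\infty}\int_{[0,1]^n}\PP\big[U^2(Q_\gamma)=\Psi(Y^1)(Q_\gamma),\ y(\Psi(Y^1))=Y^1\big]\,d\gamma.
\]
By \eqref{eq:laws}, the probabilities of $E$, $E_1$ and $E_2$ are all identified. They are equal in the true population, and so they are equal in every observationally equivalent one. In any such population, then, $U^1=U^2=\Psi(Y^1)$ almost surely on $E$. Since every stable decision maker belongs to $E$, we obtain $\mu(B)=\PP[Y^1=Y^2,\ \Psi(Y^1)\in B]$, which is determined by \eqref{eq:laws}.

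\begin{thm}\label{thm:rich}
Let Assumption \ref{as:rich} hold. If the true population is locally separated, then $\mu$ is identified from two contexts. This applies to every population of analytic rank-dependent preferences, with any dependence across contexts. \qed
\end{thm}

Competing populations need not be rank-dependent or locally separated. For example, if everyone is a stable expected utility maximizer with analytic utility, the joint distribution of two binary choices establishes that fact.

\section{Unknown Utility Types with Limited Consideration}\label{sec:limited}

We return to profiles in $\cV^J$. As in \citet[Assumption 2]{CMM}, consideration sets are products: in each context the decision maker considers the basic contract, the upgrade, or both. We let their probabilities depend on all offers, all prices and the entire profile. We also drop exogeneity.

For $S\subset\{1,\dots,J\}$, let $\mathcal O_S(\bL,\bx;\bV)$ be the conditional probability of considering both options in the contexts in $S$ and only the upgrade in the others.

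\begin{Assumption}\label{as:limited}
The conditional law of $\bV\in\cV^J$ given $(\bL,\bx)$ is $r(\bL,\bx;\bV)\rho(d\bV)$. The functions $a_S=r\,\mathcal O_S$ are measurable, bounded, and continuous in $(\bL,\bx)$. Their price derivatives of order at most one in each price exist, are continuous in $\bx$, and are bounded. Finally, $a:=a_{\{1,\dots,J\}}$ is strictly positive. \qed
\end{Assumption}

The choice probability becomes
\[
D_\bL(\bx)=\int\sum_Sa_S(\bL,\bx;\bV)\prod_{j\in S}\ind\{x_j<V^j(L_j)\}\ \rho(d\bV).
\]
Define $\Pi_\bL$ by \eqref{eq:Pi}. It is now a signed measure on each bounded set. In the product rule, each price derivative falls either on an indicator, producing a point mass in that coordinate, or on $a_S$. Therefore
\begin{equation}\label{eq:split}
\Pi_\bL=\int a\big(\bL,\bV(\bL);\bV\big)\,\delta_{\bV(\bL)}\,\rho(d\bV)+\Lambda_\bL,
\end{equation}
where, for a constant $C$,
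\begin{equation}\label{eq:remainder}
|\Lambda_\bL|\le C\sum_{R\subsetneq\{1,\dots,J\}}\int\Big(\bigotimes_{j\in R}\delta_{V^j(L_j)}\Big)\otimes\Big(\bigotimes_{j\notin R}dx_j\Big)\,\rho(d\bV).
\end{equation}

The remainder does not affect either of our formulas. First, \eqref{eq:remainder} gives $|\Lambda_\bL|(\Delta)=0$, since $J\ge2$. Second, let $B\subset\cV$ be compact with $\dim B<J$. Fix $\bV$ and $R$, and replace $V^j$ by the constant function $x_j$ for each $j\notin R$. For Lebesgue-almost every $(x_j)_{j\notin R}$, the resulting profile is not stable, so Lemma \ref{lem:key} applies to it. Fubini's theorem then gives $|\Lambda_\bL|(\Gamma_\bL(B))=0$ for almost every $\bL$.

Define the weighted measure of stable preferences
\[
\kappa_\bL(B)=\int_Ba\big(\bL,(v(L_1),\dots,v(L_J));(v,\dots,v)\big)\,\mu(dv).
\]
Applying the arguments for \eqref{eq:formula} and \eqref{eq:alpha} to the first term of \eqref{eq:split}, we obtain
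\begin{align*}
\Pi_\bL\big(\Gamma_\bL(B)\big)&=\kappa_\bL(B)&&\text{for almost every }\bL,\\
\Pi_{(L,\dots,L)}(\Delta)&=\kappa_{(L,\dots,L)}(\cV)&&\text{for almost every }L.
\end{align*}
Both right sides are continuous in the offers by dominated convergence, so they are identified at all offers.

Suppose again that $\mu$ is carried by a Borel set $M$ with $\dim M<J$, and use primes for an observationally equivalent specification. The first equality and inner regularity show that $\kappa'_\bL$ and $\kappa_\bL$ agree on the Borel subsets of $M$ for every $\bL$. The second then gives $\kappa'_{(L,\dots,L)}(\cV\setminus M)=0$. Since $a'>0$, the measure $\mu'$ is also carried by $M$, and so $\kappa'_\bL=\kappa_\bL$ for every $\bL$. Positivity of the weights also implies that $\mu$, $\kappa_\bL$ and $\mu'$ have the same null sets.

\begin{thm}\label{thm:types}
Let Assumption \ref{as:limited} hold. If $\dim\mu<J$, then $\kappa_\bL$ is identified for every $\bL$. Hence, for every Borel set $B\subset\cV$, the choice probabilities determine whether $\mu(B)>0$. In particular, the support and the dimension of $\mu$ are identified. \qed
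\end{thm}

No instrument is thus needed to learn which stable preferences are present. To learn how common they are, we must remove the weight $a$. This is immediate if $r=1$ and the probabilities $\mathcal O_S$ are constants, as in \citet{CMM}. Then $\Lambda_\bL=0$ and $a=\Pi_\bL(\R^J)$, so all of Theorem \ref{thm:main} applies to $\Pi_\bL/a$. When attention depends on prices and preferences, we can instead use one additional context.

\begin{Assumption}\label{as:independent}
Assumption \ref{as:analytic} holds with $J\ge3$. Given the profile, offers and prices, consideration is independent across contexts. In context $j$, both options are considered with probability $\eta_j(L_j,x_j;V^j)>0$, and only the upgrade with probability $\zeta_j(L_j,x_j;V^j)$. These functions are measurable, continuous in $(L_j,x_j)$, and continuously differentiable in $x_j$ with bounded derivative. With probability one, a decision maker who uses the same preference in $J-1$ contexts is stable. \qed
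\end{Assumption}

This assumption implies Assumption \ref{as:limited}, both for all $J$ contexts and for any $J-1$ of them. By its last sentence, the measure of stable preferences is $\mu$ in each case. Suppose that $\dim\mu<J-1$. Fix $\bL$, and let $e_j(v)=\eta_j(L_j,v(L_j);v)$ be the probability of attention at the reservation price. Theorem \ref{thm:types}, applied with and without context $j$, identifies the measures
\[
d\kappa_\bL=\prod_{k=1}^Je_k\,d\mu
\qquad\text{and}\qquad
d\kappa_\bL^{-j}=\prod_{k\ne j}e_k\,d\mu.
\]
Thus $e_j=d\kappa_\bL/d\kappa_\bL^{-j}$ is identified $\mu$-almost everywhere, and dividing $\kappa_\bL$ by $\prod_je_j$ recovers $\mu$.

\begin{thm}\label{thm:attention}
Let Assumption \ref{as:independent} hold. If $\dim\mu<J-1$, then $\mu$ and $\alpha$ are identified. So is $\eta_j(L,v(L);v)$, for every $j$ and $L$ and $\mu$-almost every $v$. \qed
\end{thm}

For one-parameter types, the third context and the restriction on switching are both needed. Let $F$ be the law of $v_0+\theta$, where $v_0\in\cV$ is fixed and $\theta$ is standard normal. Put $\bar D(L,x)=F\{v:v(L)>x\}$, fix $\eta\in(0,1)$, and compare two populations in which everyone first draws $v$ from $F$.
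\begin{itemize}
\item[(i)] Everyone is stable. Independently in each context, the decision maker is attentive with probability $\eta$. Otherwise she considers a single option, which is the upgrade with probability $\bar D(L,x)$.
\item[(ii)] Everyone is attentive. Independently in each context, the decision maker keeps $v$ with probability $\eta$. Otherwise she draws a new preference from $F$.
\end{itemize}
In both populations the choices are independent given $v$, with purchase probability $\eta\ind\{x<v(L)\}+(1-\eta)\bar D(L,x)$. Yet $\alpha=1$ in the first and $\alpha=\eta^J$ in the second. For $J=2$, this shows that price-dependent attention and context dependence cannot be separated. For $J\ge3$, the second population violates only the last sentence of Assumption \ref{as:independent}.

\section{Conclusion}\label{sec:conclusion}

\citet{CMM} showed that stable decision makers of a known type leave a kink in joint demand. When offers vary and reservation prices are analytic, such singularities also reveal the types themselves. They determine the distribution of stable preferences whenever there are more contexts than dimensions of heterogeneity, and no smaller number of contexts works in general. Rich lotteries can reduce the requirement to two contexts, and the utility types remain identified under endogenous prices and price-dependent attention.

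Our results concern identification, and we provide no estimator or rate of convergence. They also require a positive probability of exact optimization, and product consideration sets. Extending them to errors that affect every choice, or to general bundle-level consideration, would need further arguments.

\end{document}
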